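# A sharp integrability condition on third order terms for the null controllability of fourth order parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fourth order semilinear parabolic equations with Navier boundary conditions. The nonlinearity vanishes at zero, involves the derivatives of the state up to third order, and has a possibly unbounded Lipschitz constant $a(x,t)$. Suppose that $\|a\|_{L^p}=O(\Theta(p))$, with $\Theta$ nondecreasing. By a new global Carleman estimate, we prove null controllability for data in $H^2\cap H^1_0$ when $\int^\infty dp/\Theta(p)=\infty$. In dimension at least three, and for every non-dense control region, this condition is optimal: if the integral converges, some linear equation of this class, with real time-independent coefficients, is neither null nor approximately controllable. For non-dense control regions in any dimension $n\ge2$, we also show that the worst-case control cost under the bound $a\le M$ is doubly exponential in $M$.

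## 1. Introduction

Throughout, $\mathcal O\subset\mathbb R^n$ ($n\ge2$) is a smooth bounded domain, $\omega\subset\mathcal O$ is a nonempty open set and $T>0$. We write $Q=\mathcal O\times(0,T)$, $\Sigma=\partial\mathcal O\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $Jy=(\partial_x^\beta y)_{|\beta|\le3}$.

We are concerned with the real control system
$$
\begin{cases}
y_t+\Delta^2y=F(x,t,Jy)+\chi_\omega v&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\mathcal O.
\end{cases}\tag{1.1}
$$
Here $y_0\in V=H^2(\mathcal O)\cap H_0^1(\mathcal O)$, the control $v$ belongs to $L^2(Q_\omega)$, and $F$ is a measurable function with
$$
F(x,t,0)=0,\qquad |F(x,t,P)-F(x,t,P')|\le a(x,t)|P-P'|.\tag{1.2}
$$

For $F=0$, null controllability was proved by Yu [15]. Guerrero and Kassab [4] found a global Carleman estimate in dimension $n\ge2$. Other boundary conditions are treated in [8, 18], semilinear equations in [7], and stochastic equations in [9]. The closest work is that of You and Li [14], who allow bounded coefficients and Lipschitz nonlinearities involving derivatives up to second order.

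In the elliptic setting, unique continuation for $\Delta^2$ with bounded third order terms goes back to Protter [11]; see [17] for singular potentials. For the Laplacian, gradient coefficients in a suitable $L^p$ with $p<\infty$ already suffice [13]. We know of no controllability result for (1.1) with unbounded third order coefficients.

We determine how far the hypotheses of [14] can be relaxed in this direction. For a nondecreasing function $\Theta:[1,\infty)\to[1,\infty)$, let
$$
Y_\Theta=\Big\{a:\ \sup_{p\ge1}\|a\|_{L^p(Q)}/\Theta(p)<\infty\Big\}.
$$
Such classes were used by Yudovich [16] for the Euler equations. The decisive condition is
$$
\int_1^\infty\frac{dp}{\Theta(p)}=\infty.\tag{1.3}
$$
We prove three results.

1. If $a\in Y_\Theta$ and (1.3) holds, then (1.1) is null controllable (Theorem 4.2).
2. If $n\ge3$, $\omega$ is not dense in $\mathcal O$, and (1.3) fails, then some linear equation with $a\in Y_\Theta$ is neither null nor approximately controllable, in any time (Theorem 5.3).
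3. If $\omega$ is not dense, then for large $M$ the worst-case cost under the bound $a\le M$ lies between $\exp(e^{cM})$ and $\exp(e^{CM})$ (Theorem 5.4).

For example, null controllability holds if $e^{\kappa a}\in L^1(Q)$ for some $\kappa>0$, which corresponds to $\Theta(p)=p$. The choice $\Theta(p)=p\log^2(e+p)$ shows that, for $n\ge3$, it can fail even though $\exp(a^\gamma)\in L^1(Q)$ for every $\gamma<1$.

Several tools come from earlier work. Our weight is the sum of a Fursikov–Imanuvilov weight [3] and a profile defined by an Osgood-type differential equation. Profiles of this kind appear in backward uniqueness [1]. The duality argument in Section 4 follows [3, 6, 14]. The counterexample starts from a cascade of increasing frequencies, as in Meshkov [10], whose solutions were used to bound control costs from below in [2]. To make the large coefficients sparse, we cover most of the cascade with larger, almost biharmonic waves that oscillate in a third direction.

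Section 2 introduces the weights, and Section 3 proves the Carleman estimate. Null controllability is obtained in Section 4. Section 5 contains the counterexample and the bounds on the cost.

## 2. Preliminaries

Put $L=\partial_t+\Delta^2$, $L^*=-\partial_t+\Delta^2$ and
$$
X=\{y\in L^2(0,T;H^4(\mathcal O))\cap H^1(0,T;L^2(\mathcal O)):\ y=\Delta y=0\text{ on }\Sigma\}.
$$
Fix $p_0=n+5$ and define $q$ by $1/q=1/2-1/p_0$. Norms without a subscript are $L^2$ norms.

The map $y\mapsto(Ly,y(0))$ is an isomorphism from $X$ onto $L^2(Q)\times V$, and $\|Jy\|_{L^q(Q)}\le C\|y\|_X$. If $a\in L^{p_0}(Q)$, contraction on short time intervals therefore gives a unique solution $y\in X$ of (1.1). If $a\le M$ with $M\ge1$, multiplication by $\Delta^2y$ and the inequality $\|Jy\|^2\le C\|\Delta y\|\|\Delta^2y\|$ give
$$
\|y\|_X\le e^{CM^4}(\|y_0\|_V+\|v\|).\tag{2.1}
$$

Fix nonempty open sets $\omega_0\Subset\omega_1\Subset\omega$.

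**Lemma 2.1** ([3]). *There is $\eta\in C^4(\overline{\mathcal O})$, positive in $\mathcal O$ and zero on $\partial\mathcal O$, such that $\max\eta=1$ and $\nabla\eta\ne0$ on $\overline{\mathcal O}\setminus\omega_0$.*

The next lemma is the rescaled local parabolic $L^2$ estimate, combined with the Sobolev embedding.

**Lemma 2.2** (see [12]). *Let $x_0\in\overline{\mathcal O}$ and $Q_r=(B_r(x_0)\cap\mathcal O)\times(t_0-r^4,t_0+r^4)$. If $r\le r_0(\mathcal O)$ and $Q_{2r}\subset Q$, then every $w\in X$ satisfies*
$$
r^3\|Jw\|_{L^2(Q_r)}+r^4\|Jw\|_{L^q(Q_r)}\le C\big(r^4\|Lw\|_{L^2(Q_{2r})}+\|w\|_{L^2(Q_{2r})}\big),
$$
*where $C=C(\mathcal O)$. The same holds with $L^*$ in place of $L$.*

Let $\Lambda$ be a smooth nondecreasing function on $[1,\infty)$ such that
$$
1\le\Lambda(p)\le C_0e^{p/20},\qquad|\Lambda'|+|\Lambda''|\le C_0\Lambda,\qquad\int_1^\infty\frac{dp}{\Lambda(p)}=\infty.\tag{2.2}
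$$
Given $\lambda\ge1$ and $\tau_0\ge e^{C_1\lambda}$, let $b$ solve
$$
b''=\lambda b'\Lambda(\log b'),\qquad b(0)=0,\quad b'(0)=\tau_0.
$$
Since $(\log b')'=\lambda\Lambda(\log b')$, the last condition in (2.2) ensures that $b$ exists on $[0,1]$. Define
$$
\vartheta(t)=(t(T-t))^{-4/9},\qquad\Phi(\eta,t)=b(\eta)+\vartheta(t)(e^{\lambda\eta}-e^{2\lambda}),
$$
$$
\alpha(x,t)=\Phi(\eta(x),t),\qquad\tau=\Phi_\eta,\qquad\nu=\Phi_{\eta\eta}^{1/2},\qquad G=\lambda\Lambda(\log\tau)\tau^3.
$$
We also regard $\tau,\nu,G$ as functions of $(x,t)$. Note that $\tau\ge\max(\tau_0,\vartheta)$ and that $\tau^4e^\alpha$ is bounded.

Until Theorem 4.2, constants depend only on $\mathcal O,\omega,T,C_0$. In particular, they do not depend on $\lambda$ or $\tau_0$.

**Lemma 2.3.** *If $C_1$ is large enough, then $\nu^2\ge\lambda\tau$, $\tau^3\le G\le\tau^4$, and*
$$
\sum_{j=2}^4|\partial_\eta^j\Phi|\le\tau^{6/5},\qquad\sum_{j=0}^2|\partial_\eta^j\Phi_t|\le\tau^{10/3},\qquad|\Phi_{tt}|\le\tau^6,\tag{2.3}
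$$
$$
\nu^2\tau^2+|\Phi_t|^{1/2}\nu\tau\ge cG.\tag{2.4}
$$

*Proof.* We have $|b^{(j)}|\le C(\lambda\Lambda(\log b'))^{j-1}b'$ for $2\le j\le4$. Also $|\vartheta'|\le C\vartheta^{13/4}$ and $|\vartheta''|\le C\vartheta^{11/2}$. For large $C_1$, each factor $Ce^{C\lambda}$ that occurs is at most $\tau^{1/100}$. This proves everything except (2.4).

If $b'\ge\tau/2$, then $\nu^2\ge b''\ge c\lambda\tau\Lambda(\log\tau)$, which gives (2.4). Otherwise $\vartheta\ge\tau/(2\lambda e^\lambda)$ is large, so $t\notin[T/4,3T/4]$. Then $|\Phi_t|\ge c\vartheta^{13/4}\ge\tau^{16/5}$, and hence $|\Phi_t|^{1/2}\nu\tau\ge\tau^{31/10}\ge G$. ∎

The *box* centred at $(\eta_*,t_*)\in[0,1]\times(0,T)$ is the set
$$
\{(\eta,t):\ 0\le\eta\le1,\ |\eta-\eta_*|\le\tau_*^{-1/2},\ |t-t_*|\le\tau_*^{-3}\}.
$$
Here $\tau_*,\nu_*,\mu_*$ denote the values of $\tau,\nu,\Phi_t$ at the centre. By (2.3) and a continuity argument, the box stays away from $t=0,T$, and on it
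$$
\tau\asymp\tau_*,\qquad\nu\asymp\nu_*,\qquad|\Phi(\eta,t)-\Phi(\eta,t_*)-\mu_*(t-t_*)|\le C.\tag{2.5}
$$

Similarly, $\tau$ and $e^\alpha$ vary by bounded factors on a cylinder $Q_{2r}$ with $r=1/\tau(x_0,t_0)$. A Vitali selection covers $Q$, or $\omega_1\times(0,T)$, by such cylinders $Q_r$ so that the $Q_{2r}$ have bounded overlap. Multiply Lemma 2.2 by the value of a weight at each centre and sum the squares. Since $\ell^2\subset\ell^q$, we obtain, for $w,z\in X$,
$$
\|\tau^{-3}e^{-\alpha}Jw\|+\|\tau^{-4}e^{-\alpha}Jw\|_{L^q(Q)}\le C\big(\|\tau^{-4}e^{-\alpha}Lw\|+\|e^{-\alpha}w\|\big),\tag{2.6}
$$
$$
\|e^\alpha Jz\|_{L^2(\omega_1\times(0,T))}\le C\big(\|e^\alpha L^*z\|+\|\tau^3e^\alpha z\|_{L^2(Q_\omega)}\big).\tag{2.7}
$$

## 3. Global Carleman estimates

We begin with an elliptic estimate. Fix a box, and set
$$
\alpha_*=\alpha(\cdot,t_*),\qquad\mathcal O_*=\{x\in\overline{\mathcal O}\setminus\omega_0:\ |\eta(x)-\eta_*|\le\tau_*^{-1/2}\},
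$$
$$
N(u)=\tau_*\|e^{\alpha_*}u\|+\|e^{\alpha_*}\nabla u\|.
$$

**Proposition 3.1.** *Let $\lambda$ be large, and let $m\in\mathbb C$ satisfy $|\operatorname{Re}m|\le|\operatorname{Im}m|+\tau_*^2$. Every complex-valued $u\in H^2\cap H_0^1$ supported in $\mathcal O_*$ satisfies*
$$
\nu_*N(u)\le C\|e^{\alpha_*}(\Delta+m)u\|.
$$

*Proof.* Put $w=e^{\alpha_*}u$. Then $f=e^{\alpha_*}(\Delta+m)u$ equals $P_1w+P_2w$, where
$$
P_1=\Delta+|\nabla\alpha_*|^2+\operatorname{Re}m,\qquad P_2=-2\nabla\alpha_*\cdot\nabla-\Delta\alpha_*+i\operatorname{Im}m.
$$
Integration by parts gives
$$
\begin{aligned}
2\operatorname{Re}(P_1w,P_2w)={}&\int_{\mathcal O}\Big(4\nabla^2\alpha_*(\nabla w,\nabla\bar w)+\big(4\nabla^2\alpha_*(\nabla\alpha_*,\nabla\alpha_*)-\Delta^2\alpha_*\big)|w|^2\Big)\\
&-2\int_{\partial\mathcal O}\partial_n\alpha_*\,|\partial_nw|^2.
\end{aligned}
$$
We have $\partial_n\alpha_*\le0$ and $\nabla^2\alpha_*=\nu^2\nabla\eta\otimes\nabla\eta+\tau\nabla^2\eta$. Hence, by (2.3) and (2.5),
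$$
\nu_*^2\tau_*^2\|w\|^2\le C\big(\|f\|^2+\tau_*^3\|w\|^2+\tau_*\|\nabla w\|^2\big).\tag{3.1}
$$
The real and imaginary parts of $(f,w)$ give
$$
\|\nabla w\|^2\le(C\tau_*^2+|\operatorname{Re}m|)\|w\|^2+\|f\|\|w\|,
$$
$$
|\operatorname{Im}m|\|w\|^2\le\|f\|\|w\|+C\tau_*\|\nabla w\|\|w\|.
$$
The assumption on $m$ now yields $\|\nabla w\|^2\le C\tau_*^2\|w\|^2+C\tau_*^{-2}\|f\|^2$. Combining this with (3.1) and $\lambda\tau_*\le\nu_*^2\le\tau_*^2$ proves the claim. ∎

**Theorem 3.2.** *Assume (2.2). There are $\lambda_0,C_1,C$ such that, for $\lambda\ge\lambda_0$, $\tau_0\ge e^{C_1\lambda}$ and $z\in X$,*
$$
\int_Q\lambda^2\Lambda(\log\tau)^2\tau^6e^{2\alpha}|z|^2\le C\int_Qe^{2\alpha}|L^*z|^2+C\int_{Q_\omega}\tau^8e^{2\alpha}|z|^2.\tag{3.2}
$$

*Proof.* Write
$$
\mathcal E(u)=\tau^{1/2}|\nabla\Delta u|+\tau|\nabla^2u|+\tau^2|\nabla u|+\tau^3|u|.
$$

*Step 1: one box.* Let $u\in X$ be supported in $\mathcal O_*\times\{|t-t_*|\le\tau_*^{-3}\}$. Let $\hat u$ and $\hat f$ be the Fourier transforms in time of $e^{\mu_*(t-t_*)}u$ and $e^{\mu_*(t-t_*)}L^*u$. At frequency $\sigma$,
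$$
(\Delta+m)(\Delta-m)\hat u=\hat f,\qquad m^2=i\sigma-\mu_*.
$$
Since $(\operatorname{Re}m)^2=(\operatorname{Im}m)^2-\mu_*$ and $|\mu_*|\le\tau_*^4$, both $m$ and $-m$ are admissible in Proposition 3.1. The boundary conditions give $(\Delta\pm m)\hat u\in H^2\cap H_0^1$. Therefore
$$
\nu_*N((\Delta\pm m)\hat u)\le C\|e^{\alpha_*}\hat f\|.
$$
Take the sum and the difference of the two functions, and use $|m|\ge|\mu_*|^{1/2}$. This gives
$$
\nu_*N(\Delta\hat u)+\nu_*|\mu_*|^{1/2}N(\hat u)\le C\|e^{\alpha_*}\hat f\|.
$$
Proposition 3.1 with $m=0$, and the $H^2$ estimate for the Dirichlet Laplacian applied to $e^{\alpha_*}\hat u$, give respectively
$$
\nu_*^2\tau_*N(\hat u)\le C\nu_*N(\Delta\hat u),\qquad\|e^{\alpha_*}\nabla^2\hat u\|\le C\big(\|e^{\alpha_*}\Delta\hat u\|+\tau_*N(\hat u)\big).
$$
By Plancherel's theorem, (2.4) and (2.5), we conclude that
$$
\lambda\|e^\alpha\mathcal E(u)\|^2+\|Ge^\alpha u\|^2\le C\|e^\alpha L^*u\|^2.\tag{3.3}
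$$

*Step 2: summation.* Extend $\tau$ evenly in $\eta$, and as a constant in $\eta$ for $|\eta|\ge1$. By (2.5), the metric $\tau\,d\eta^2+\tau^6dt^2$ is slowly varying, uniformly in the parameters. By [5, §1.4], there is a partition of unity $\chi_i(\eta,t)$ on $[0,1]\times(0,T)$, subordinate to boxes, with bounded overlap and
$$
|\partial_\eta^j\chi_i|\le C\tau^{j/2}\quad(j\le4),\qquad|\partial_t\chi_i|\le C\tau^3.
$$
Construct it on $\mathbb R\times(0,T)$ and take even parts in $\eta$. Then $\partial_\eta\chi_i(0,t)=0$, so multiplication by $\chi_i(\eta(x),t)$ preserves both boundary conditions.

The third order part of $[\Delta^2,\chi_i]u$ is $4\nabla\chi_i\cdot\nabla\Delta u$. Consequently $|[L^*,\chi_i]u|\le C\mathcal E(u)$. Let $u\in X$ vanish on $\omega_0\times(0,T)$. Summing (3.3) for the functions $\chi_iu$ gives
$$
\lambda\|e^\alpha\mathcal E(u)\|^2+\|Ge^\alpha u\|^2\le C\|e^\alpha L^*u\|^2+C\|e^\alpha\mathcal E(u)\|^2.
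$$
The last term is finite, and it is absorbed for large $\lambda$.

*Step 3: the observation term.* Apply this to $u=(1-\chi_0)z$, where $\chi_0\in C_c^\infty(\omega_1)$ equals $1$ on $\omega_0$. The commutator with $\chi_0$ is bounded by (2.7), and $\chi_0z$ is handled by $G\le\tau^4$. This proves (3.2). ∎

## 4. Null controllability of the semilinear equation

Let $\mathcal H$ be the Hilbert space with norm $\|f\|_{\mathcal H}=\|G^{-1}e^{-\alpha}f\|$. It is contained in $L^2(Q)$.

**Proposition 4.1.** *Under the assumptions of Theorem 3.2, there is a linear map $f\mapsto(w_f,v_f)$ from $\mathcal H$ to $X\times L^2(Q_\omega)$ such that*
$$
Lw_f=f+\chi_\omega v_f,\qquad w_f(0)=w_f(T)=0,
$$
$$
\|\tau^{-3}e^{-\alpha}Jw_f\|+\|\tau^{-4}e^{-\alpha}Jw_f\|_{L^q(Q)}+\|\tau^{-4}e^{-\alpha}v_f\|\le C\|f\|_{\mathcal H}.\tag{4.1}
$$

*Proof.* By (3.2), the functional
$$
(e^\alpha L^*z,\ \tau^4e^\alpha z|_{Q_\omega})\longmapsto\int_Qfz\qquad(z\in X)
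$$
is well defined on a subspace of $L^2(Q)\times L^2(Q_\omega)$, with norm at most $C\|f\|_{\mathcal H}$. The Riesz theorem on the closure of this subspace provides $w_f,v_f$, linear in $f$, such that
$$
\|e^{-\alpha}w_f\|+\|\tau^{-4}e^{-\alpha}v_f\|\le C\|f\|_{\mathcal H},\qquad\int_Qw_fL^*z=\int_Q(f+\chi_\omega v_f)z\quad(z\in X).
$$
Let $w\in X$ solve $Lw=f+\chi_\omega v_f$ with $w(0)=0$. Then $\int_Q(w_f-w)L^*z=(w(T),z(T))$. The pair $(L^*z,z(T))$ is arbitrary in $L^2(Q)\times V$, so $w_f=w$ and $w(T)=0$. Now (2.6) gives (4.1). ∎

**Theorem 4.2.** *Let $n\ge2$. Assume (1.2) with $a\in Y_\Theta$, where $\Theta$ satisfies (1.3). For every $y_0\in V$ there is $v\in L^2(Q_\omega)$ such that the solution of (1.1) satisfies $y(T)=0$.*

*Proof.* After multiplying $\Theta$ by a constant, we may assume that $\|a\|_{L^p}\le\Theta(p)$. In this proof constants may also depend on $\Theta$.

Put $\Lambda_0(p)=\min(\Theta(p),e^{p/20})$ for $p\ge1$, and $\Lambda_0(p)=1$ for $p<1$. Define
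$$
\Lambda(p)=\int_{\mathbb R}\frac{\Lambda_0(h)}{\cosh(h-p)}\,dh.
$$
This function is smooth and nondecreasing. It satisfies $\Lambda_0\le\Lambda\le Ce^{p/20}$ and $|\Lambda'|,|\Lambda''|\le\Lambda$. Splitting the integral at $h=2p$ gives $\Lambda(p)\le C\Theta(2p)$. Thus (2.2) holds.

Let $C_*=e^{4p_0}$ and $E_j=\{a>C_*\Lambda_0(j)\}$. Apply Chebyshev's inequality with exponent $j$ if $\Lambda_0(j)=\Theta(j)$, and with exponent $80p_0$ otherwise. In both cases $|E_j|\le Ce^{-4p_0j}$. Set
$$
a_1=a\,\mathbf 1_{\{a>C_*\Lambda(\log\tau)\}}.
$$
Decomposing $Q$ into the sets $\{e^j\le\tau<e^{j+1}\}$, we find
$$
\|\tau a_1\|_{L^{p_0}}\le\sum_{j\ge\log\tau_0-1}e^{j+1}\|a\|_{L^{2p_0}}|E_j|^{1/(2p_0)}\le\frac C{\tau_0}.
$$
By Hölder's inequality and (4.1),
$$
\big\|a|Jw_f|\big\|_{\mathcal H}\le\frac{C_*}\lambda\|\tau^{-3}e^{-\alpha}Jw_f\|+\frac C{\tau_0}\|\tau^{-4}e^{-\alpha}Jw_f\|_{L^q}\le\frac12\|f\|_{\mathcal H},\tag{4.2}
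$$
provided $\lambda$ is large and $\tau_0=e^{C_1\lambda}$.

Let $\bar y$ solve (1.1) with $v=0$. Choose a smooth function $\varrho(t)$ equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. Define
$$
\mathcal N(f)=F(x,t,J(\varrho\bar y+w_f))-\varrho F(x,t,J\bar y)-\varrho'\bar y.
$$
The function $\mathcal N(0)\in L^2(Q)$ is supported in $T/3\le t\le2T/3$, so it belongs to $\mathcal H$. By (1.2) and (4.2), $\mathcal N$ is a contraction of $\mathcal H$. For its fixed point $f$, the function $y=\varrho\bar y+w_f$ solves (1.1) with $v=v_f$ and vanishes at time $T$.

Since $\|f\|_{\mathcal H}\le2\|\mathcal N(0)\|_{\mathcal H}$, we also have
$$
\|v\|\le C\Big(\sup_Q\tau^4e^\alpha\Big)\Big(\sup_{\mathcal O\times[T/3,2T/3]}e^{-\alpha}\Big)\|\mathcal N(0)\|.\tag{4.3}
$$
∎

## 5. Optimality of the integrability condition and of the cost

We shall construct a compactly supported stationary solution of an adjoint equation. The following lemma produces almost biharmonic functions.

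**Lemma 5.1.** *On a product of intervals and circles, let one coordinate $\sigma$ range over a bounded interval containing $0$. Let $\mathcal R$ be a differential operator and $u_0$ a function. Assume that $u_0$ and the coefficients of $\mathcal R$ are bounded with all their derivatives. Let $\mathcal I$ denote double integration in $\sigma$ from $0$. For $0<\varepsilon\le1$, the function $u=\sum_{j=0}^{159}(-\varepsilon\mathcal I\mathcal R)^ju_0$ satisfies*
$$
u=u_0+O(\varepsilon),\qquad(\partial_\sigma^2+\varepsilon\mathcal R)u=\partial_\sigma^2u_0+O(\varepsilon^{160}).
$$
*Both estimates hold with all derivatives. Their constants depend only on the assumed bounds, the order of $\mathcal R$ and the length of the interval.*

*Proof.* Since $\partial_\sigma^2\mathcal I$ is the identity, the sum telescopes. The remainder is $\varepsilon\mathcal R(-\varepsilon\mathcal I\mathcal R)^{159}u_0$. ∎

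**Proposition 5.2.** *Let $n\ge2$, and let $\Theta$ be nondecreasing with*
$$
\Theta(1)=1,\qquad\Theta(p)/p^2\ \text{nonincreasing},\qquad\int_1^\infty\frac{dp}{\Theta(p)}\le I<\infty.\tag{5.1}
$$
*There are an open set $U\subset B_C(0)$, a continuous function $k:U\to[e,\infty)$, and real functions $\psi$ and $A_\beta$ ($|\beta|\le3$) vanishing outside $U$, such that $\psi,A_\beta\psi\in C_c^\infty(\mathbb R^n)$ and*
$$
\Delta^2\psi=\sum_{|\beta|\le3}\partial^\beta(A_\beta\psi)\quad\text{in }\mathbb R^n.\tag{5.2}
$$
*They satisfy $c\le\|\psi\|\le\|\psi\|_{H^2}\le C$ and, in $U$,*
$$
|A_\beta|\le C\Theta(\log k),\qquad|\psi|\le Ck^{16}e^{-k^{1/3}}.\tag{5.3}
$$
*If $n\ge3$, then also*
$$
\|A_\beta\|_{L^p}\le C\Theta(p)\qquad(p\ge1).\tag{5.4}
$$
*The constants depend only on $n$ and $I$.*

*Proof.* We write the proof for $n\ge3$. For $n=2$, omit the variable $\varphi$ and everything that concerns slabs, and take $g=1$ and $S=0$ below. The integer $k_0$ is chosen large in terms of $n$ and $I$.

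*Step 1: frequencies and coordinates.* Set $s_0=0$ and
$$
\delta_l=\big\lceil(k_l\Theta(\log k_l))^{1/2}\big\rceil,\qquad k_{l+1}=k_l+\delta_l,\qquad s_{l+1}=s_l+\delta_l^{-1}.
$$
By (5.1),
$$
k_l^{1/2}\le\delta_l\le2k_l^{1/2}\log k_l,\qquad\delta_{l+1}\asymp\delta_l,\qquad\delta_l^{-1}\asymp\int_{\log k_l}^{\log k_{l+1}}\frac{dp}{\Theta(p)}.
$$
Hence $s_l$ increases to a limit $s_\infty\le C_2I$, where $C_2$ is an absolute constant.

Using a fixed smooth step function, choose a smooth increasing function $k(s)$ with $k(s_l)=k_l$ and $|k^{(j)}|\le C_j\delta_l^{j+1}$ on $[s_l,s_{l+1}]$ for $j\ge1$. Put $k=k_0$ for $s\le0$, and $E(s)=\exp(-\int_0^sk)$. For $s\in[s_l,s_{l+1}]$ with $l\ge1$, we have $\int_0^sk\ge k_{l-1}/\delta_{l-1}$. Thus
$$
E\le e^{-k^{1/3}}\qquad(s\ge s_1).\tag{5.5}
$$

Write $x=(x_1,x')$, $r=|x'|$ and $R=2e^{C_2I}$. Introduce $s,\theta$ and $\varphi\in[0,\pi]$ by
$$
(x_1,r-R)=e^s(\cos\theta,\sin\theta),\qquad x_2=r\cos\varphi.
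$$
Let $U=\{x_1^2+(r-R)^2<e^{2s_\infty}\}$, $U_1=\{s_1\le s<s_\infty\}$ and $U_0=U\setminus U_1$. On functions of $(s,\theta,\varphi)$,
$$
\begin{aligned}
\Delta={}&e^{-2s}(\partial_s^2+\partial_\theta^2)+\frac{n-2}{r}e^{-s}(\sin\theta\,\partial_s+\cos\theta\,\partial_\theta)\\
&+r^{-2}\big(\partial_\varphi^2+(n-3)\cot\varphi\,\partial_\varphi\big).
\end{aligned}\tag{5.6}
$$

*Step 2: thin slabs.* For each integer $m$ with $2^m\ge2k_0$, put
$$
I_m=\{s:2^m\le k(s)\le2^{m+1}\},\qquad P_m=2^{-3m/5},\qquad\varepsilon_m=2^{-m/20}.
$$
A *slab* is a set $\{s\in I_m,\ \varphi\in I'\}$, where $I'=[jP_m,(j+1)P_m]\subset[\varepsilon_m,\pi-\varepsilon_m]$ and $j$ is an integer.

For an interval $H$, let $\chi_{H,d}:H\to[0,1]$ be smooth, equal to $0$ within distance $d$ of the ends and to $1$ at distance at least $2d$ from them, with $j$th derivative $O(d^{-j})$. On each slab set
$$
g=1-2\chi_{I_m,\varepsilon_m}(s)\chi_{I',\varepsilon_mP_m}(\varphi),\qquad\chi_S=\chi_{I_m,\varepsilon_m/2}(s)\chi_{I',\varepsilon_mP_m/2}(\varphi).
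$$
Outside the slabs set $g=1$ and $\chi_S=0$. Then $\chi_S=1$ wherever $g<1$. The derivatives $\partial_s^i\partial_\varphi^j$ of $g$ and $\chi_S$ are $O(k^{(i+13j)/20})$. The set $W=\{g>-1\}$ is sparse:
$$
|W\cap\{s\in I_m\}|\le C2^{-m/20}.\tag{5.7}
$$

Put $Z=k^{16g}$ and $\rho=E\max(1,Z)$. Call a function $f$ *negligible* if
$$
|\partial_x^\gamma f|\le C_\gamma k^{|\gamma|-4}\rho\quad\text{on }U_1\text{ for every }\gamma.
$$
Write $f\in\mathcal S^\mu$ if $|\partial_x^\gamma f|\le C_\gamma k^{\mu+7|\gamma|/10}$ for every $\gamma$ on the set under consideration, uniformly in $l$ and in the slab.

*Step 3: a wave oscillating in $\theta$.* For $l\ge1$ define, on $[s_{l-1},s_{l+1}]$,
$$
h_l=E(s_l)e^{-k_l(s-s_l)+ik_l\theta}.
$$
Then $E\le|h_l|\le eE$. Let $\hat d_l(s)$ be the piecewise affine hat function that equals $1$ at $s_l$ and $0$ at $s_{l\pm1}$. Smooth its top to obtain $d_l$, so that $d_l=\hat d_l$ where $\hat d_l\le9/10$, $9/10\le d_l\le1$ elsewhere, and $|d_l^{(j)}|\le C_j\delta_l^j$.

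Use the variables $\sigma=\delta_l(s-s_l)$, $\theta$ and $k_l^{13/20}\varphi$, and put $\varepsilon=k_l^{-1/20}$. When (5.6) is conjugated by $Zh_l$, the terms of size $k_l^2$ cancel. Moreover,
$$
\partial_s\log Z=O(k^{1/10}),\qquad\partial_\varphi\log Z=O(k^{13/20}\log k).
$$
Apart from the term $-2k_le^{-2s}\partial_s$, every remaining coefficient is therefore $O(k^{7/5})$ in these variables, together with all its derivatives. Since $k_l\delta_l\ge k_l^{3/2}$,
$$
\begin{aligned}
\Delta(Zh_lu)&=-2k_l\delta_le^{-2s}Zh_l(\partial_\sigma+\varepsilon\mathcal R_1)u,\\
\Delta^2(Zh_lu)&=4k_l^2\delta_l^2e^{-4s}Zh_l(\partial_\sigma^2+\varepsilon\mathcal R)u,
\end{aligned}\tag{5.8}
$$
where $\mathcal R_1,\mathcal R$ satisfy the bounds of Lemma 5.1 uniformly.

Let $u_l=d_l+O(\varepsilon)$ be the function given by that lemma with $u_0=d_l$. The singularity of $\cot\varphi$ is harmless. Indeed, where $\sin\varphi\le ck_l^{-1/20}$, the function $Z$ and all the iterates are independent of $\varphi$, and there we use the lemma in the variables $(\sigma,\theta)$ alone.

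Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ below $1/20$ and to $1$ above $1/10$. Set
$$
B=Z\sum_{l\ge1}\chi(d_l)u_lh_l,\qquad\Gamma=\bigcup_{l\ge1}\{\hat d_l>4/5\},\qquad\Gamma'=\bigcup_{l\ge1}\{\hat d_l\ge9/10\}.
$$
Then $|\partial^\gamma B|\le C_\gamma k^{|\gamma|}ZE$. On $U_1\setminus\Gamma'$, the two relevant functions $d_l$ are affine and their cutoffs equal $1$. By (5.8), $\Delta^2B$ is negligible there. It is also negligible where $g\le-1/2$, because $Z\le k^{-8}$ there.

On $\Gamma$ one term dominates:
$$
|B|\ge\big(\tfrac45-\tfrac e5-Ck^{-1/20}\big)ZE\ge\tfrac15ZE.\tag{5.9}
$$
Take a cutoff $\tilde\chi\in\mathcal S^0$, supported in $\Gamma\cap W$ and equal to $1$ on $\Gamma'\cap\{g\ge-1/2\}$. A product of a function of $s$ and a function of $g$ will do. Put $f_0=\tilde\chi\,\Delta^2B/B$. By (5.8) and (5.9),
$$
f_0\in\mathcal S^{31/10},\qquad|f_0|\le Ck^3\Theta(\log k),\qquad\Delta^2B-f_0B\ \text{is negligible}.\tag{5.10}
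$$

*Step 4: a wave oscillating in $\varphi$.* On a slab with $I'=[\varphi_0,\varphi_0+P_m]$, put
$$
h=E(s)\exp\big(ire^{-s}k(s)(\varphi-\varphi_0)\big).
$$
Then
$$
\partial_s\log h=-k+O(k^{2/5}\log^2k),\qquad\partial_\theta\log h=O(k^{2/5}),\qquad\partial_\varphi\log h=ire^{-s}k.
$$
Use the variables $\sigma=(\varphi-\varphi_0)/P_m$, $2^{11m/20}s$ and $\theta$. When (5.6) is conjugated by $h$, the terms of size $k^2$ again cancel. The main term is $2ie^{-s}k(rP_m)^{-1}\partial_\sigma$, whose coefficient has size $k^{8/5}$. All other coefficients are $O(k^{31/20})$, together with their derivatives. Hence
$$
\Delta^2(hu)=-4e^{-2s}k^2(rP_m)^{-2}h\,(\partial_\sigma^2+\varepsilon_m\mathcal R)u,
$$
with another operator $\mathcal R$ satisfying uniform bounds.

Lemma 5.1 with $u_0=1$ gives $S_0=h(1+O(\varepsilon_m))$ such that $\Delta^2S_0$ is negligible. Put $S=\chi_SS_0$ on each slab, and $S=0$ elsewhere. Then $|\partial^\gamma S|\le C_\gamma k^{|\gamma|}E$. We have $S=S_0$ on the open set $\{g<1\}$, and $E=k^{-16}\rho$ on its complement. Therefore $\Delta^2S$ is negligible.

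*Step 5: real third order coefficients.* Let $e_1,e_2,e_3$ be the orthonormal vectors in the directions of $\nabla s,\nabla\theta,\nabla\varphi$. We use $e_3$ only on slabs, where it belongs to $\mathcal S^0$. Put
$$
\kappa=e^{-s}k,\qquad\zeta_B=\kappa(-e_1+ie_2),\qquad\zeta_S=\kappa(-e_1+ie_3).
$$
The preceding bounds give
$$
\frac{\nabla(Zh_l)}{Zh_l}-\zeta_B,\quad\frac{\nabla S_0}{S_0}-\zeta_S,\quad\Big(\frac{\nabla B}B-\zeta_B\Big)\Big|_\Gamma\ \in\ \mathcal S^{7/10}.\tag{5.11}
$$

For a real cubic form $A(\xi)=\sum_{|\beta|=3}c_\beta(x)\xi^\beta$, write $\mathcal D_Au=\sum\partial^\beta(c_\beta u)$. Suppose that its coefficients belong to $\mathcal S^\mu$ and are supported in $\operatorname{supp}\tilde\chi$. By (5.11) and Leibniz's rule,
$$
\mathcal D_AB=(A(\zeta_B)+\mathcal T_1A)B,\qquad\mathcal D_AS_0=(A(\zeta_S)+\mathcal T_2A)S_0,
$$
where $\mathcal T_iA\in\mathcal S^{\mu+27/10}$. The operators $\mathcal T_i$ are real-linear and do not enlarge supports. Put $\mathcal T=(\mathcal T_1,\chi_S\mathcal T_2)$.

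With $\xi_i=e_i\cdot\xi$, define the real cubic form
$$
\mathcal M(f_1,f_2)=\kappa^{-3}\big(\operatorname{Re}f_1\,\xi_1\xi_2^2-\operatorname{Im}f_1\,\xi_2^3+\operatorname{Re}f_2\,\xi_1\xi_3^2-\operatorname{Im}f_2\,\xi_3^3\big).
$$
Its values at $\zeta_B$ and $\zeta_S$ are $f_1$ and $f_2$. The map $\mathcal M\mathcal T$ sends $\mathcal S^\mu$ to $\mathcal S^{\mu-3/10}$. Set
$$
A^0=\mathcal M(f_0,0)\in\mathcal S^{1/10},\qquad A=\sum_{j=0}^{29}(-\mathcal M\mathcal T)^jA^0.
$$
By telescoping,
$$
(A(\zeta_B),A(\zeta_S))+\mathcal TA-(f_0,0)=\mathcal T(-\mathcal M\mathcal T)^{29}A^0\in\mathcal S^{-4}.
$$
Thus $\mathcal D_AB-f_0B$ is negligible, and $\mathcal D_AS$ is negligible on $\{g<1\}$. On $\{g=1\}$ the latter is negligible because $E=k^{-16}\rho$.

Now let $\psi=\operatorname{Re}(B+S)$. Since $A$ is real, (5.10) and Step 4 show that
$$
f:=\Delta^2\psi-\mathcal D_A\psi\ \text{is negligible},\qquad|A|\le C\Theta(\log k)\mathbf 1_W.\tag{5.12}
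$$

*Step 6: a lower bound for $J\psi$.* We claim that
$$
|J\psi|\ge ck^2\rho\quad\text{on }U_1.\tag{5.13}
$$
By (5.11), applied to each term of $B$ and to $S_0$,
$$
\nabla^3\psi=\operatorname{Re}\big(B\zeta_B^{\otimes3}+S\zeta_S^{\otimes3}\big)+O(k^{27/10}\rho).
$$
In the frame $(e_i)$, the components $122$, $222$, $133$, $333$ of the main term are $\kappa^3$ times $\operatorname{Re}B$, $\operatorname{Im}B$, $\operatorname{Re}S$, $\operatorname{Im}S$. This proves (5.13) wherever $|B|+|S|\ge k^{-1/4}\rho$.

Consider a point where $|B|+|S|<k^{-1/4}\rho$. If $Z<1$, then $|S|\ge E/2=\rho/2$, which is impossible. Hence $\rho=ZE$, and by (5.9) the point lies outside $\Gamma$. Suppose that $s_l<s<s_{l+1}$, and put $\sigma=\delta_l(s-s_l)\in(0,1)$. Then
$$
B=Z\big(h_l+\sigma(h_{l+1}-h_l)\big)+O(k^{-1/20}\rho).
$$
Since $|h_l|\ge E$, the smallness of $B$ forces $|h_{l+1}-h_l|\ge E/2$. The first formula in (5.8) gives
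$$
\nabla\Delta B=-2e^{-2s}k\delta_lZ(h_{l+1}-h_l)\zeta_B+O(k^{2-1/20}\delta_l\rho).
$$
As $|\operatorname{Re}(z\zeta_B)|=\kappa|z|$ for $z\in\mathbb C$, it follows that $|\operatorname{Re}\nabla\Delta B|\ge ck^{5/2}\rho$.

On the other hand, $\zeta_S\cdot\zeta_S=0$ and (5.11) imply $\Delta S_0/S_0\in\mathcal S^{17/10}$. Hence
$$
|\nabla\Delta S|\le Ck^{27/10}|S|+C\rho\le Ck^{49/20}\rho.
$$
Since $49/20<5/2$, this proves (5.13).

*Step 7: removal of the remainder.* Choose a smooth function $\chi_c$ that is positive on $U_0$ and zero elsewhere. By Sard's theorem, $\psi/\chi_c$ has a regular value $c_0$ on $U_0$. Replace $\psi$ by $\psi-c_0\chi_c$, and redefine $f$ by (5.12). Nothing changes on $U_1$, and now $(\psi,\nabla\psi)\ne0$ on $U_0$. Thus $J\psi\ne0$ throughout $U$.

On $\overline{U_0}$, the construction depends on $\Theta$ only through the integers $\delta_0,\delta_1$, which have finitely many possible values. All bounds there are therefore uniform, including a positive lower bound for $\|\psi\|_{L^2(U_0)}$.

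Put $b_\beta=f\,\partial^\beta\psi/|J\psi|^2$ for $|\beta|\le3$, so that $f=\sum b_\beta\partial^\beta\psi$. From (5.12), (5.13) and $|\partial^\gamma\psi|\le C_\gamma k^{|\gamma|}\rho$ we obtain
$$
|\partial^\gamma b_\beta|\le C_\gamma k^{2|\gamma|-6}.
$$
In particular, the derivatives of $b_\beta$ up to order three are bounded. The identity
$$
b_\beta\partial^\beta\psi=\sum_{\gamma\le\beta}(-1)^{|\beta-\gamma|}\binom\beta\gamma\partial^\gamma\big(\psi\,\partial^{\beta-\gamma}b_\beta\big)
$$
now yields (5.2) in $U$, with
$$
|A_\beta|\le C+C\Theta(\log k)\mathbf 1_W.\tag{5.14}
$$
By (5.5), every derivative of $\psi$ and of $A_\beta\psi$ is $O(k^Ce^{-k^{1/3}})$, and so tends to zero at $\partial U$. These functions extend smoothly by zero. This proves (5.2), (5.3) and the bounds on the norms of $\psi$.

Finally, let $n\ge3$. On $I_m$ we have $\log k\le m$, and (5.1) gives
$$
\Theta(m)\le\max(1,m/p)^2\,\Theta(p)\le C2^{m/(40p)}\Theta(p).
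$$
By (5.7) and (5.14),
$$
\|A_\beta\|_{L^p}\le C+C\Big(\sum_m\Theta(m)^p2^{-m/20}\Big)^{1/p}\le C\Theta(p).
$$
This is (5.4). ∎

**Theorem 5.3.** *Let $n\ge3$ and $\mathcal O\setminus\overline\omega\ne\emptyset$. Let $\Theta:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\int_1^\infty dp/\Theta(p)<\infty$. There is a linear $F$ with real time-independent coefficients, satisfying (1.2) with $a\in Y_\Theta$, such that for every $T>0$ problem (1.1) is neither null controllable nor approximately controllable in $L^2(\mathcal O)$.*

*Proof.* Define
$$
\tilde\Theta(p)=\frac1{\Theta(1)}\inf_{r\ge1}\max(1,p/r)^2\,\Theta(r).
$$
Then $\tilde\Theta\le\Theta$, $\tilde\Theta(1)=1$, $\tilde\Theta$ is nondecreasing, and $\tilde\Theta(p)/p^2$ is nonincreasing. Moreover,
$$
\frac1{\tilde\Theta(p)}\le\Theta(1)\sum_{i\ge0}\frac{\min(1,2^{i+1}/p)^2}{\Theta(2^i)}.
$$
The integral of the right side is at most $C\sum_i2^i/\Theta(2^i)<\infty$. So Proposition 5.2 applies to $\tilde\Theta$.

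Translate and dilate so that $\overline U\subset\mathcal O\setminus\overline\omega$. This only multiplies each $A_\beta$ by a constant. Take
$$
F(x,Jy)=\sum_{|\beta|\le3}(-1)^{|\beta|}A_\beta(x)\partial^\beta y.\tag{5.15}
$$
By (5.4), $a=(\sum A_\beta^2)^{1/2}$ belongs to $Y_\Theta$. Since $\psi=0$ on $\omega$, (5.2) gives, for every control,
$$
\frac d{dt}\int_{\mathcal O}y\psi=\int_{\mathcal O}y\Big(-\Delta^2\psi+\sum\partial^\beta(A_\beta\psi)\Big)=0.
$$
For $y_0=\psi$, it follows that $\|y(T)\|\ge\|\psi\|>0$, whatever $T$ and $v$ may be. ∎

We turn to the cost. Define
$$
K(M)=\sup_{F,\,y_0}\ \inf\{\|v\|_{L^2(Q_\omega)}:\ y(T)=0\},
$$
where the supremum is over all $F$ satisfying (1.2) with $a\le M$ and all $y_0$ with $\|y_0\|_V=1$.

**Theorem 5.4.** *Let $n\ge2$ and $\mathcal O\setminus\overline\omega\ne\emptyset$. There are $c,C,M_0>0$, depending on $\mathcal O,\omega,T$, such that*
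$$
\exp(e^{cM})\le K(M)\le\exp(e^{CM})\qquad(M\ge M_0).
$$
*The lower bound already holds for linear equations with real time-independent coefficients.*

*Proof.* For the upper bound, take $\Lambda\equiv1$, $\lambda=CM$ and $\tau_0=e^{C_1\lambda}$. If $C$ is large, (4.1) directly gives $\|a|Jw_f|\|_{\mathcal H}\le\frac12\|f\|_{\mathcal H}$. The fixed point argument of Theorem 4.2 therefore applies. Here $b'=\tau_0e^{\lambda\eta}$, so both suprema in (4.3) are at most $\exp(e^{CM})$. Also $\|\mathcal N(0)\|\le e^{CM^4}\|y_0\|_V$ by (2.1). This proves the upper bound.

For the lower bound, apply Proposition 5.2 to
$$
\Theta_M(p)=\min\big(p^2,\max(M,p^2/M)\big).
$$
This function satisfies (5.1) with $I=3$, so the constants do not depend on $M$. Place $\overline U$ in $\mathcal O\setminus\overline\omega$ by a translation and dilation independent of $M$.

Define $F$ by (5.15), but replace the coefficients by zero on $\{k>e^M\}$. Since $\Theta_M(p)\le M$ for $p\le M$, (5.3) gives $a\le C'M$. On $\{k>e^M\}$, it gives $|A_\beta\psi|\le C\exp(-\frac12e^{M/3})$.

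Suppose that $v$ drives $y_0=\psi$ to zero. By (5.2) and (2.1),
$$
\|\psi\|^2\le\sum_\beta\int_0^T\!\!\int_{\{k>e^M\}}|A_\beta\psi\,\partial^\beta y|\le C\exp\big(CM^4-\tfrac12e^{M/3}\big)(\|\psi\|_V+\|v\|).
$$
Since $\|\psi\|\ge c$ and $\|\psi\|_V\le C$, we get $\|v\|\ge\exp(e^{M/4})\|\psi\|_V$ for large $M$. By linearity, $K(C'M)\ge\exp(e^{M/4})$. ∎

**Remark 5.5.** For $n\ge3$ and non-dense $\omega$, Theorems 4.2 and 5.3 show that all equations (1.1)–(1.2) with $a\in Y_\Theta$ are null controllable if and only if (1.3) holds. Step 4 of Proposition 5.2 needs a third space direction, and we do not decide whether (1.3) is necessary when $n=2$.

**Remark 5.6.** For $\Lambda\equiv1$, the factor $\lambda^2\tau^6$ in (3.2) corresponds to the factor $s^6\lambda^8\xi^6$ in [4, 14]. Such an estimate absorbs third order terms only by increasing $\lambda$, which makes a doubly exponential upper bound natural. Theorem 5.4 shows that no other method can avoid this growth.
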